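\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{tikz}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cau}{\mathrm{Cauchy}(0,1)}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Ratios, Roots and the Cauchy Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A convex combination of the ratios $X_j/Y_j$ can be standard Cauchy even when the ratios are strongly dependent. Pillai and Meng \cite{PM16} proved this for two independent copies $X,Y$ of a centered Gaussian vector, and Pillai \cite{Pil16} extended it to a large family of joint densities. Both proofs quote an identity of Pitman and Williams, which is usually established by complex analysis. This note gives a short and self-contained proof of Pillai's theorem. Following a method of Boole, we read the distribution function off the constant term of one polynomial. No residues, boundary limits, Fourier transforms or conditional distributions are needed.
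\end{abstract}
\maketitle

\section{Introduction}
Let $X=(X_1,\dots,X_m)$ and $Y=(Y_1,\dots,Y_m)$ be random column vectors. Given weights
\begin{equation}\label{eqn:w}
w_1,\dots,w_m\ge 0,\qquad w_1+\dots+w_m=1,
\end{equation}
form the random variable
\begin{equation}\label{eqn:Z}
Z=\sum_{j=1}^m w_j\frac{X_j}{Y_j}.
\end{equation}
Drton and Xiao \cite{DX16}, in their study of Wald tests, conjectured that $Z$ is standard Cauchy whenever $X$ and $Y$ are independent $\mathrm{N}(0,\Sigma)$ vectors. Pillai and Meng \cite{PM16} settled the conjecture. Pillai \cite[Theorem 3.1]{Pil16} then showed that neither normality nor independence is essential. His result is restated as Theorem \ref{thm:main} below.

The proof in \cite{Pil16} has two parts. Two changes of variables isolate a uniform angle, and a theorem of Pitman and Williams \cite{PW67}, which rests on the residue theorem, is applied conditionally on the other angles. Both parts have been revisited recently. Liu and Wang \cite[Theorem 1]{LW26} carry out the first under rotational symmetry alone, by conditioning on a maximal invariant, and again quote \cite{PW67}. Liu \cite[Theorem 3.2 and Corollary 3.3]{Liu26} gives a short proof of the second, following Nordgren \cite{Nor68}. That proof builds a Herglotz function on the disc, takes its Cayley transform, computes all moments by the mean value property and a radial limit, and appeals to Fourier uniqueness. The results of Aizenman and Warzel \cite[Theorem 2.3 and Lemma 5.4]{AW15} give a similar route through the half-plane and the characteristic function. These analytic arguments, which also cover infinitely many terms, are the simplest that we know of.

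In this note we show that the theorem needs none of this analysis. Rotate all the pairs $(X_j,Y_j)$ through one angle. The angles at which the sum \eqref{eqn:Z} exceeds a given level form at most $m$ intervals in each period. Their right endpoints correspond to the roots of a polynomial, and the product of the roots gives their total length. Averaging over the angle then gives the tail probability of $Z$ directly. The tools are the intermediate value theorem, the factor theorem for polynomials and Fubini's theorem.

\section{Products of Roots and Cauchy}
The standard Cauchy law, denoted by $\Cau$, has density $\pi^{-1}(1+z^2)^{-1}$. Integrating this density, we see that $Z\sim\Cau$ if and only if
\begin{equation}\label{eqn:tail}
\Prob(Z>\cot\varphi)=\frac{\varphi}{\pi}\qquad\text{for all }\varphi\in(0,\pi).
\end{equation}
For example, within the period $(a,a+\pi)$ the function $\cot(\theta-a)$ exceeds $\cot\varphi$ exactly on $(a,a+\varphi)$, so the cotangent of a uniform angle is Cauchy. For a convex combination of shifted cotangents this interval breaks into pieces, but the total length is still $\varphi$; see Figure \ref{fig:arcs}.

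That statement, Lemma \ref{lem:length}, is equivalent to the identity of \cite{PW67,Wil69} quoted in \cite{Pil16}. Cohen \cite{Coh12} proved the case $m=2$ geometrically. The idea of the proof below is due to Boole \cite{Boo57}: on the real line, the level sets of $\sum_j w_j/(x-a_j)$ are measured by the sum of the roots of a polynomial. Loomis \cite{Loo46} and Stein and Weiss \cite{SW59} used arguments of this kind for Hilbert transforms and conjugate functions; see also \cite{CLM10}. On the circle, the product of the roots replaces their sum. We claim no novelty for the lemma or for this technique. Our point is that the technique yields a complete elementary proof of Theorem \ref{thm:main}.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.9]
\draw (0,0) circle (1.7);
\foreach \s/\t/\n in {10/50/1,120/145/2,220/275/3}{
  \draw[line width=2.2pt,blue] (\s:1.7) arc (\s:\t:1.7);
  \draw[fill=white] (\s:1.7) circle (0.08);
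  \fill (\t:1.7) circle (0.08);
  \node at (\s:2.15) {$\alpha_{\n}$};
  \node at (\t:2.15) {$\beta_{\n}$};
}
\begin{scope}[xshift=6.5cm]
\draw (0,0) circle (1.7);
\draw[line width=2.2pt,blue] (0:1.7) arc (0:120:1.7);
\draw[dashed] (0:1.7) -- (0,0) -- (120:1.7);
\draw[fill=white] (0:1.7) circle (0.08);
\fill (120:1.7) circle (0.08);
\node at (0:2.1) {$1$};
\node at (120:2.1) {$\lambda$};
\node at (60:0.55) {$2\varphi$};
\end{scope}
\end{tikzpicture}
\caption{Left: the set $\{g>\cot\varphi\}$ for $m=3$, drawn on the circle $\zeta=e^{2i\theta}$. Right: the same arcs laid end to end.}
\label{fig:arcs}
\end{figure}

\begin{lemma}\label{lem:length}
Let $a_1,\dots,a_m\in\R$, let the weights satisfy \eqref{eqn:w}, and set
\[
g(\theta)=\sum_{j=1}^m w_j\cot(\theta-a_j).
\]
For every $\varphi\in(0,\pi)$, the set $\{\theta\in(0,\pi):g(\theta)>\cot\varphi\}$ has length $\varphi$.
\end{lemma}

\begin{proof}
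Reduce the $a_j$ modulo $\pi$, combine repeated ones and drop the terms of weight zero. We may then assume that all $w_j>0$ and that $a_1<\dots<a_m<a_{m+1}:=a_1+\pi$. On $(a_j,a_{j+1})$ the function $g$ is continuous and decreases strictly from $+\infty$ to $-\infty$, so it crosses the level $\cot\varphi$ at a single point $b_j$. Since $g$ has period $\pi$, the length we want is
\[
L=\sum_{j=1}^m(b_j-a_j)\in(0,\pi).
\]

Put $\alpha_j=e^{2ia_j}$, $\beta_j=e^{2ib_j}$ and $\lambda=e^{2i\varphi}$. Because $\cot x=i+2i/(e^{2ix}-1)$ and the weights sum to one, the equation $g(b_k)=\cot\varphi$ reads
\[
\sum_{j=1}^m\frac{w_j\alpha_j}{\beta_k-\alpha_j}=\frac1{\lambda-1}.
\]
It follows that
\begin{equation}\label{eqn:key}
1-(\lambda-1)\sum_{j=1}^m\frac{w_j\alpha_j}{\zeta-\alpha_j}
=\prod_{j=1}^m\frac{\zeta-\beta_j}{\zeta-\alpha_j},
\end{equation}
since multiplication by $\prod_j(\zeta-\alpha_j)$ turns each side into a monic polynomial of degree $m$ that vanishes at the $m$ distinct points $\beta_1,\dots,\beta_m$. At $\zeta=0$, equation \eqref{eqn:key} says that $\lambda=e^{2iL}$. Both $\varphi$ and $L$ lie in $(0,\pi)$, so $L=\varphi$.
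\end{proof}

\section{Cauchy from averaging over a common rotation}
The densities in \cite{Pil16} are built from real $2m\times 2m$ matrices
\begin{equation}\label{eqn:F}
F=\begin{pmatrix}A&B\\-B&A\end{pmatrix},\qquad A^\top=A,\quad B^\top=-B,
\end{equation}
with $m\times m$ blocks. For $x,y\in\R^m$, let $(x,y)\in\R^{2m}$ be the stacked column vector.

\begin{theorem}[{\cite[Theorem 3.1]{Pil16}}]\label{thm:main}
Let $F_1,\dots,F_n$ be as in \eqref{eqn:F} and let $h_1,\dots,h_n:\R\to[0,\infty)$ be measurable. Suppose that, for some constant $K$, the pair $(X,Y)$ has probability density
\[
f_{X,Y}(x,y)=K\prod_{k=1}^n h_k\big((x,y)^\top F_k\,(x,y)\big).
\]
Then the sum $Z$ in \eqref{eqn:Z} is $\Cau$ for all weights satisfying \eqref{eqn:w}, and so is each ratio $X_j/Y_j$.
\end{theorem}

\begin{proof}
Identify $(x,y)$ with $v=x+iy\in\mathbb{C}^m$. For $F$ as in \eqref{eqn:F},
\[
(x,y)^\top F\,(x,y)=x^\top Ax+y^\top Ay+2x^\top By=\bar v^\top(A-iB)\,v .
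\]
Hence the rotation $v\mapsto e^{i\theta}v$ preserves $f_{X,Y}$. It also preserves Lebesgue measure, so
\begin{equation}\label{eqn:rot}
e^{i\theta}(X+iY)\overset{d}{=}X+iY\qquad\text{for every }\theta\in\R.
\end{equation}

Almost surely no $Y_j$ vanishes, and $X_j/Y_j=\cot\Theta_j$ with $\Theta_j=\arg(X_j+iY_j)$. By \eqref{eqn:rot}, for each fixed $\theta$ the variable $Z(\theta)=\sum_j w_j\cot(\theta+\Theta_j)$ has the law of $Z$. Fubini's theorem and Lemma \ref{lem:length} with $a_j=-\Theta_j$ now give, for $\varphi\in(0,\pi)$,
\[
\Prob(Z>\cot\varphi)
=\frac1\pi\int_0^\pi\Prob\big(Z(\theta)>\cot\varphi\big)\,d\theta
=\frac1\pi\,\E\int_0^\pi\mathbf{1}_{\{Z(\theta)>\cot\varphi\}}\,d\theta
=\frac\varphi\pi .
\]
This is \eqref{eqn:tail}. The claim about $X_j/Y_j$ is the case $w_j=1$.
\end{proof}

\begin{remark}\label{rem:general}
The density served only to give \eqref{eqn:rot} and $\Prob(Y_j=0)=0$ for all $j$. The proof therefore applies to every law with these two properties. This extension is indicated for densities in \cite[Remark 3.7]{Pil16}, and is contained in \cite[Theorem 1]{LW26}, where the symmetry is also written in complex form. Random weights independent of $(X,Y)$ need no extra step, because Lemma \ref{lem:length} is applied to each outcome separately.
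\end{remark}

\begin{example}
Take independent $X,Y\sim\mathrm{N}(0,\Sigma)$, where $\Sigma$ has positive diagonal entries but may be singular. Computing covariances shows that $X\cos\theta-Y\sin\theta$ and $X\sin\theta+Y\cos\theta$ are again independent $\mathrm{N}(0,\Sigma)$ vectors, which is \eqref{eqn:rot}. By Remark \ref{rem:general}, $Z\sim\Cau$. This recovers \cite[Theorem 1.1]{PM16} without the approximation used there for singular $\Sigma$.
\end{example}

\section{Copulas from Random Shifts}
Lemma \ref{lem:length} also accounts for the bivariate Cauchy copulas of \cite[Lemma 4.1]{Pil16}. Let $\Theta$ be uniform on $(0,\pi)$, and let $U$ be independent of $\Theta$ with density $p$ on $(0,\pi)$, extended with period $\pi$. Set $Z_1=\cot\Theta$ and $Z_2=\cot(\Theta+U)$. This way of coupling two angles is standard in directional statistics \cite{WJ80}. The lemma with $(a_1,a_2)=(0,-U)$ shows that every convex combination of $Z_1$ and $Z_2$ is $\Cau$. Their joint density is
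\[
\frac{p(\theta_2-\theta_1)}{\pi(1+z_1^2)(1+z_2^2)},\qquad\text{where }z_j=\cot\theta_j .
\]
Since $\cos(\theta_2-\theta_1)=(1+z_1z_2)\sin\theta_1\sin\theta_2$, the choice $p(u)\propto\cos^{2n}u$ gives a density proportional to
\[
\frac{(1+z_1z_2)^{2n}}{(1+z_1^2)^{n+1}(1+z_2^2)^{n+1}},
\]
which is the $n$th member of Pillai's family.

\end{document}
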